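\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm}
\usepackage[round]{natbib}
\renewcommand{\vec}[1]{{\bm{#1}}}
\newcommand{\rank}{\mathrm{rank}}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Identifying a Separable Non-negative Tri-Factorization\\
by the Largest Loading of Each Anchor Variable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A non-negative tri-factorization $M=X_1\Theta X_2$ of a regression coefficient matrix groups the responses and the covariates at the same time, and one needs to know whether $M$ determines those groups. Satoh and Tokuda (2026) settle this under an anchor-variable condition, using the extreme rays of a simplicial cone. Other known arguments use the vertices of a polytope, non-negative inverses, or determinants. We prove their result in full from the fact that an average does not exceed a maximum. A single inequality shows that each group of one factorization is the group of the other on which its anchor variable has the largest loading. The same inequality gives a stability bound for approximate anchors that does not involve $\Theta$. We also show that, with more covariate groups than response groups, no condition on the directions of the columns of $\Theta$ is enough by itself to give uniqueness.
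\end{abstract}

\section{Introduction}\label{sec:intro}

Non-negative matrix factorization \citep[NMF;][]{lee1999} describes a matrix through additive parts, and its three-factor version \citep{ding2006} groups rows and columns together. \citet{satoh2026} apply the three-factor form to the coefficient matrix of a multivariate regression. In $M=X_1\Theta X_2$, the columns of $X_1$ describe $Q$ response groups, the rows of $X_2$ describe $R$ covariate groups, and $\Theta$ links them.

Their main theoretical result, the proposition of their Appendix~A, concerns \textbf{identifiability}. Suppose that $\rank(M)=Q$ and that each group has an \emph{anchor}, a variable belonging to no other group. Then $M$ determines $X_1$ and $\Theta X_2$ up to labels. It determines all three factors if $Q=R$, but need not do so if $Q<R$.

The uniqueness statements have a long history. Four kinds of argument are used for them and their relatives.
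\begin{itemize}
\item \textbf{(i) Extreme rays.} The rows of $M$ generate the same cone as the rows of $\Theta X_2$. One identifies the extreme rays of this cone and then removes a diagonal scaling \citep{donoho2003,arora2012}. This is the route of \citet{satoh2026}, and of \citet[Theorems~2.6 and~4.1]{saha2025}, who treat the case $Q=R$.
\item \textbf{(ii) Vertices of a polytope.} The probability vectors in the column space of $M$ form the convex hull of the columns of $X_1$, which are then recovered as its vertices \citep{chan2008,fisher2019}.
\item \textbf{(iii) Change of basis.} Two bases differ by an invertible matrix. One shows that it is a permutation, either from the description of non-negative matrices with non-negative inverses \citep{minc1988}, or from the equality case of a determinant bound, which also works under weaker hypotheses \citep{fu2018}.
\item \textbf{(iv) Zero patterns.} Under hypotheses on both factors of an NMF, a column is identified from its zeros by a rank count \citep[Theorem~6]{gillis2023}.
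\end{itemize}

Nearest to our proof is route (ii), the shortest of these known to us, in the form given by \citet[Proposition~4.1 and the discussion after it]{fisher2019}. We take its opening observation: anchors force every probability vector in the span of the profiles to be a weighted average of them. The geometry that follows this observation turns out to be unnecessary. It suffices to look at the row of an anchor in the competing basis and pick its largest entry.

We contribute three things.
\begin{enumerate}
\item We give a \textbf{short proof of the whole identifiability result} (Proposition~\ref{prop:ident}). The only outside fact it needs is that a $Q$-dimensional subspace of the span of $Q$ vectors equals that span.
\item We extend the \textbf{non-uniqueness for $Q<R$} from one example to every such pair of ranks and every $\Theta$ of rank $Q$ (Proposition~\ref{prop:split}).
\item We show that the same proof \textbf{tolerates approximate anchors} (Proposition~\ref{prop:approx}).
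\end{enumerate}

Section~\ref{sec:model} fixes the setting and compares the arguments. Section~\ref{sec:ident} contains the complete proof. Section~\ref{sec:beyond} gives the two extensions, on which that proof does not depend, and Section~\ref{sec:disc} discusses the scope of the results.

\section{Model and its relation to established arguments}\label{sec:model}

\subsection{The model}

We follow the notation of \citet{satoh2026}. A \emph{normalized factorization} with ranks $(Q,R)$ is
\[
M=X_1\Theta X_2,\qquad
X_1\in\mathbb R_{\ge0}^{P_1\times Q},\quad
\Theta\in\mathbb R_{\ge0}^{Q\times R},\quad
X_2\in\mathbb R_{\ge0}^{R\times P_2},
\]
in which the columns of $X_1$ and the rows of $X_2$, called \emph{profiles}, are probability vectors. We put $G=\Theta X_2$. An \emph{average} is a linear combination with non-negative weights summing to one, $\vec e_q$ is the $q$th unit vector, and $\vec 1$ is the vector of ones.

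\paragraph{Anchor variables.}
Variable $i(q)$ is an anchor of response group $q$ if row $i(q)$ of $X_1$ equals $c_q\vec e_q^{\top}$ with $c_q>0$. Equivalently,
\begin{equation}
(X_1\vec w)_{i(q)}=c_q w_q\qquad\text{for all }\vec w\in\mathbb R^Q.
\label{eq:anchor}
\end{equation}
Likewise, $j(r)$ is an anchor of covariate group $r$ if column $j(r)$ of $X_2$ equals $d_r\vec e_r$ with $d_r>0$. A basis $X_1$ or $X_2$ is \emph{separable} if all its groups have anchors. As in \citet{satoh2026}, identifiability means uniqueness up to labels among normalized factorizations that have the same ranks and satisfy the same separability requirement. The competing factorizations are not assumed to share their anchors.

\subsection{Relation to established arguments}

Routes (i)--(iii) each introduce an auxiliary object and finish with a structural fact about it (Table~\ref{tab:routes}). The proof below compares two profiles directly. It also names the matching between the two sets of groups: group $q$ goes to the position of the largest entry in row $i(q)$ of the competing basis.

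\begin{table}[h]
\caption{What each argument needs in addition to the rank hypothesis and the anchor equations.}\label{tab:routes}
\centering\small
\begin{tabular}{llp{7cm}}
\toprule
Argument & Auxiliary object & Fact that finishes the proof\\
\midrule
(i) Extreme rays & row cone of $M$ & The extreme rays of a cone with independent generators are the rays of those generators; the scales are then fixed separately.\\[2pt]
(ii) Vertices & section of the simplex & The vertices of the convex hull of independent points are those points.\\[2pt]
(iii) Change of basis & a matrix and its inverse & A stochastic matrix with a stochastic inverse, or with determinant $\pm1$, is a permutation.\\[2pt]
\textbf{Largest loading} & none & An average of real numbers is at most their maximum.\\
\bottomrule
\end{tabular}
\end{table}

\section{Identifiability of the factors}\label{sec:ident}

\begin{proposition}[\citealp{satoh2026}, Appendix~A]\label{prop:ident}
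Let $M=X_1\Theta X_2=\tilde X_1\tilde\Theta\tilde X_2$ be normalized factorizations with ranks $(Q,R)$, and put $\tilde G=\tilde\Theta\tilde X_2$. Suppose that $\rank(M)=Q$ and that $X_1,\tilde X_1$ are separable.

\emph{(a)} There is a permutation matrix $P$ with $\tilde X_1=X_1P$ and $\tilde G=P^{\top}G$.

\emph{(b)} If $R=Q$ and $X_2,\tilde X_2$ are separable, there is also a permutation matrix $S$ with $\tilde X_2=S^{\top}X_2$ and $\tilde\Theta=P^{\top}\Theta S$.

\emph{(c)} If $Q<R$, then $\rank(G)\le Q<R$ and \emph{(a)} still holds, but the conclusion of \emph{(b)} can fail for separable $X_2,\tilde X_2$.
\end{proposition}

\begin{proof}
\emph{(a)} Since $\rank(M)=Q$, both $X_1$ and $\tilde X_1$ have the column space of $M$. If $X_1\vec w$ is a probability vector, then so is $\vec w$: it is non-negative by \eqref{eq:anchor}, and $\vec1^{\top}\vec w=\vec1^{\top}X_1\vec w=1$. The same holds for $\tilde X_1$. Hence \emph{each column of either basis is an average of the columns of the other}.

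Fix a column $\vec x_q$ of $X_1$, with anchor $i=i(q)$. Let $\tilde{\vec x}=X_1\vec w$ be a column of $\tilde X_1$ whose $i$th entry is largest. The $i$th entry of $\vec x_q$ is $c_q$, and $\vec x_q$ is an average of the columns of $\tilde X_1$, so
\begin{equation}
\boxed{\;c_q\;\le\;\tilde x_i\;=\;c_q w_q\;}
\label{eq:key}
\end{equation}
As $\vec w$ is a probability vector, this forces $\vec w=\vec e_q$, that is, $\tilde{\vec x}=\vec x_q$.

The $Q$ columns of $X_1$, which their anchors show to be distinct, thus all occur in $\tilde X_1$. So $\tilde X_1=X_1P$, and the anchor rows of $X_1G=X_1P\tilde G$ give $G=P\tilde G$.

\smallskip
\emph{(b)} The derivation of $\tilde X_1=X_1P$ placed no condition on $G$ or $\tilde G$. Applied to $M^{\top}=X_2^{\top}(X_1\Theta)^{\top}=\tilde X_2^{\top}(\tilde X_1\tilde\Theta)^{\top}$, which has rank $R$, it gives $\tilde X_2^{\top}=X_2^{\top}S$. Then $X_1\Theta X_2=X_1(P\tilde\Theta S^{\top})X_2$. Dividing entry $(i(q),j(r))$ by $c_qd_r$ gives $\Theta=P\tilde\Theta S^{\top}$.

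\smallskip
\emph{(c)} The matrix $G$ has $Q$ rows, and (a) does not involve $R$. For the failure of (b), take $Q=1$, $R=2$, $X_1=\tilde X_1=(1)$, and split four identical covariates as $1+3$ or as $2+2$:
\[
(1,1,1,1)
=(1,\ 3)\begin{pmatrix}1&0&0&0\\0&\frac13&\frac13&\frac13\end{pmatrix}
=(2,\ 2)\begin{pmatrix}\frac12&\frac12&0&0\\0&0&\frac12&\frac12\end{pmatrix}.
\]
Every variable is an anchor, and neither the middle factors nor the covariate bases agree up to labels.
\end{proof}

\begin{remark}[Strength of the statement]
The original statement also assumes that $\Theta$ has no zero row in (a) and is nonsingular in (b). We omit these assumptions because the proof does not use them; both follow from $\rank(M)=Q$. The proof does not use the signs of $\Theta$ and $\tilde\Theta$ either. Obtaining the covariate side by transposition is standard: \citet{saha2025} transpose $M$, as we do, and \citet{satoh2026} transpose $G$.
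\end{remark}

\section{Unequal ranks and approximate anchors}\label{sec:beyond}

\subsection{More covariate groups than response groups}

Part (c) shows that separating $\Theta$ from $X_2$ needs further assumptions when $Q<R$. The failure is not special to $Q=1$ or to proportional columns of $\Theta$. It occurs whenever one covariate loads on every group, as in the construction below. The counterexample of \citet{satoh2026} has this shape, and the same obstruction appears for mixed-membership networks in \citet[Theorem~2.1(c)]{mao2021}.

\begin{proposition}\label{prop:split}
Let $Q<R$, let $X_1$ be normalized and separable, and let $\Theta\in\mathbb R_{\ge0}^{Q\times R}$ have rank $Q$. There is a normalized separable $X_2$, with $P_2=R+1$, such that $M=X_1\Theta X_2$ has rank $Q$ and admits infinitely many normalized factorizations with separable bases, no two of which agree up to labels. Their middle factors are all positive column rescalings of $\Theta$.
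\end{proposition}

\begin{proof}
Choose $\vec v$ with $\Theta\vec v=\vec0$ and $\max_r|v_r|=1$. For $|t|<\frac12$ put $D_t=I_R+t\,\mathrm{diag}(\vec v)$ and
\[
\Theta(t)=\Theta D_t,\qquad
X_2(t)=D_t^{-1}\bigl[\,\tfrac12I_R\ \big|\ \tfrac12\vec1+t\vec v\,\bigr].
\]
Both matrices are non-negative, the rows of $X_2(t)$ sum to one, and its first $R$ columns are anchors. The product $\Theta(t)X_2(t)=\frac12[\,\Theta\mid\Theta\vec1\,]$ does not depend on $t$ and has rank $Q$. Take $X_2=X_2(0)$. Since $X_1$ has full column rank by \eqref{eq:anchor}, $\rank(M)=Q$.

The first $R$ columns of $X_2(t)$ form the positive diagonal matrix $\frac12D_t^{-1}$. A row permutation taking $X_2(t)$ to $X_2(t')$ is therefore the identity, and then $t=t'$.
\end{proof}

\citet{satoh2026} mention extreme-ray conditions on the columns of $\Theta$ as a possible further assumption. All the matrices $\Theta(t)$ have the same column rays, so a condition on those rays cannot suffice without some restriction on $X_2$ as well.

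\subsection{Approximate anchors}

Fitted loadings are often small rather than zero. Say that a normalized basis $X_1$ has \emph{$\varepsilon$-anchors} if there are variables $i(1),\dots,i(Q)$ with
\[
c_h:=(X_1)_{i(h),h}>0\quad\text{for all }h,\qquad
\sum_{h\ne q}\frac{(X_1)_{i(h),q}}{c_h}\le\varepsilon\quad\text{for all }q.
\]
Separability is the case $\varepsilon=0$. Because \eqref{eq:key} is a numerical inequality, it survives with an error term.

\begin{proposition}\label{prop:approx}
Let $M=X_1G=\tilde X_1\tilde G$ have rank $Q$, where $X_1,\tilde X_1\in\mathbb R_{\ge0}^{P_1\times Q}$ are normalized and have $\varepsilon$-anchors, $0\le\varepsilon\le\frac16$. After the columns of $\tilde X_1$ are relabelled,
\[
\|\tilde{\vec x}_q-\vec x_q\|_1\le2\bigl\{(1-\varepsilon)^{-2}-1\bigr\}\le6\varepsilon\qquad(q=1,\dots,Q).
\]
\end{proposition}

\begin{proof}
Put $\lambda=1/(1-\varepsilon)$, and write $\vec w^{\pm}$ for the positive and negative parts of $\vec w$. As before, the two bases have the same column space. If $X_1\vec w$ is a probability vector, then $\vec1^{\top}\vec w=1$, and non-negativity in row $i(h)$ gives
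\[
w_h^-\le\sum_{q\ne h}\frac{(X_1)_{i(h),q}}{c_h}\,w_q^+ .
\]
Summing over $h$ yields $\|\vec w^+\|_1-1=\|\vec w^-\|_1\le\varepsilon\|\vec w^+\|_1$, so $\|\vec w^+\|_1\le\lambda$. The same holds for $\tilde X_1$.

Fix $q$ and $i=i(q)$. Again let $\tilde{\vec x}=X_1\vec w$ be a column of $\tilde X_1$ with largest $i$th entry, and put $s=\sum_{h\ne q}w_h^+$. Since $w_q\le\lambda-s$, the analogue of \eqref{eq:key} is
\[
c_q\le\lambda\tilde x_i\le\lambda c_q(w_q+\varepsilon s)\le c_q(\lambda^2-s).
\]
Hence $s\le\lambda^2-1$. The entries of $\vec w-\vec e_q$ sum to zero. The positive ones total $s$ if $w_q\le1$, and $\|\vec w^+\|_1-1\le\lambda-1$ otherwise. As the columns of $X_1$ are probability vectors,
\[
\|\tilde{\vec x}-\vec x_q\|_1\le\|\vec w-\vec e_q\|_1\le2(\lambda^2-1)=2\lambda(\lambda+1)\varepsilon .
\]
Since $\lambda\le\frac65$, the last expression is at most $6\varepsilon$ and at most $\frac{22}{25}$. Finally, $\tilde{\vec x}$ determines $\vec w$ because $X_1$ has rank $Q$, and no vector is at $\ell_1$-distance less than one from two different unit vectors. Different groups $q$ therefore select different columns of $\tilde X_1$.
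\end{proof}

\section{Discussion and conclusion}\label{sec:disc}

The identifiability of a separable tri-factorization comes down to one comparison. Each profile is an average of the competing profiles, so one of them gives its anchor at least as much weight as it does. No other probability vector in the column space does so, and the two profiles coincide.

What is offered as new in Section~\ref{sec:ident} is the proof; the statement and the averaging observation are known. In the language of route (ii), inequality \eqref{eq:key} reflects the fact that an anchor coordinate exposes a vertex. Using that coordinate directly removes the polytope and the characterization of its vertices. Compared with the proof of \citet{satoh2026}, it removes the cones, their extreme rays, and the diagonal rescaling.

All the results concern exact factorizations of a given $M$. Whether a regression determines $M$ is a separate question, which depends on the design. Likewise, the bound of Proposition~\ref{prop:approx} is free of $\Theta$ because the two bases span exactly the same space. It does not cover noise in $M$, for which the conditioning of the factors matters \citep{arora2012}.

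\end{document}
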